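# Exact duality for higher order differential inclusions with endpoint and state constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the convex Mayer problem for a $k$-th order differential inclusion (DFI) with endpoint and state constraints, together with the dual problem introduced by Mahmudov. Both problems are posed over absolutely continuous arcs, the data are only measurable in time, and the velocity sets may be unbounded. The two values can differ even when both are attained and a Slater condition holds. For $k\ge2$ we prove that, if one approximate level set is bounded, the dual value is the limit of the primal values under a vanishing uniform tolerance. Under a Slater condition there is then no gap, and the Euler-Lagrange inclusion is the duality relation. For $k=1$ we find a pointwise necessary and sufficient condition for the absence of gaps. We also show that state multipliers concentrated near $N$ instants close the gap at the sharp rate $N^{-k}$. Linear and polyhedral DFIs serve as examples.

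## 1. Introduction

Our subject is the problem

$$\text{minimize } f(x(0),x(T)),\tag{1}$$

(PHC)
$$x^{(k)}(t)\in F(x(t),t)\quad\text{a.e. } t\in[0,T],\tag{2}$$
$$(x^{(j)}(0),x^{(j)}(T))\in S,\quad j=0,\dots,k-1,\tag{3}$$
$$x(t)\in X(t)\quad\text{a.e. } t\in[0,T].\tag{4}$$

Here $f$ is a finite convex function and $S\subseteq\mathbb R^{2n}$ is closed and convex. The sets $\operatorname{gph}F(\cdot,t)\subseteq\mathbb R^{2n}$ and $X(t)\subseteq\mathbb R^n$ are closed, convex and measurable in $t$. An *arc* is an element of $AC^{k-1}=W^{k,1}([0,T],\mathbb R^n)$. We impose (4) almost everywhere because the dual problem does not see null sets. If $X$ has closed graph, this is the same as imposing (4) everywhere.

Mahmudov [1] constructed a dual problem (PHC\*) over adjoint arcs in $AC^{k-1}$; see [2,3] for related problems. His main result [1, Theorem 4.1] states that, if (PHC) has a solution, then the primal value $\alpha$ equals the dual value $\alpha^*$, and the dual solutions are exactly the solutions of the Euler-Lagrange and transversality conditions. The argument there proves $\alpha^*\le\alpha$, with equality when those conditions can be solved. The full statement needs further hypotheses, as Examples 5.2 and 5.3 show. Our purpose is to find out when it holds, and to make it quantitative.

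The closest earlier work concerns first order convex problems of Bolza. Rockafellar [4] proved duality over absolutely continuous arcs when one of the two problems has no state constraints. For the dual problem this means superlinear growth in the primal velocity. In [5] he treated primal state constraints by admitting adjoint arcs of bounded variation. In [6] he admitted such arcs on both sides, under continuity and interiority assumptions on the primal and dual state constraints. Pennanen and Perkkiö [7], using [8], weakened continuity to inner semicontinuity and outer regularity, with the primal problem posed over arcs of bounded variation. For nonconvex impulsive systems, normality of extremals is a sufficient condition for the absence of an infimum gap [9].

Our main theorems enlarge neither problem and assume no semicontinuity in time. For continuous data with interior points, equality of the values is close to what [6] provides. The new points are the treatment of measurable data, the absence of interiority assumptions in Theorem 4.1(i), the necessary and sufficient condition in Theorem 4.3, and the rate in Theorem 4.5.

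The paper is arranged as follows.

*Section 2* contains the dual problem, the hypotheses and the standard facts that we use.

*Section 3* shows that the dual value is reached by limits of almost feasible arcs. For $k\ge2$ these limits can be approximated by arcs whose violation of the constraints is uniformly small.

*Section 4* contains the main results. For $k\ge 2$, boundedness of one approximate level set determines the dual value exactly, and under a Slater condition it gives $\alpha=\alpha^*$ (Theorem 4.1). This resembles the finite-dimensional Clark-Duffin theorem (see [10]), although bounded subsets of $AC^{k-1}$ need not be relatively weakly compact. For $k=1$ the statement is false. Under Slater and cone conditions, gaps are absent exactly when a finite-dimensional *crossing condition* holds at every instant (Theorem 4.3). The condition can fail only at countably many instants, and adjoint arcs with finitely many jumps at these instants remove the gap (Corollary 4.4). Theorem 4.5 gives the rate $N^{-k}$.

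*Section 5* characterizes the autonomous DFIs, in particular the linear and polyhedral ones, for which duality holds for all bounded constraints satisfying the Slater condition. It also contains the counterexamples and shows that the rate is sharp.

## 2. Needed facts and preliminaries

We mostly keep the notation of [1]. The support function of a set $Q$ is $W_Q$, and
$$K_Q^*(z)=\{v^*:\langle v^*,z'-z\rangle\ge0\ \ \forall z'\in Q\},\qquad M_F(q,p,t)=\inf\{\langle y,q\rangle-\langle v,p\rangle: v\in F(y,t)\}.$$
The locally adjoint mapping $F^*(p;(y,v),t)$ consists of those $q$ for which this infimum is attained at $(y,v)$. Integrals are over $[0,T]$ unless stated otherwise, and relations between measurable functions hold a.e. We often omit $t$.

Put
$$Ex=\big((x^{(j)}(0),x^{(j)}(T))\big)_{j=0}^{k-1}\in\mathbb R^{2nk},\qquad \|x\|=\|x\|_\infty+|Ex|+\|x^{(k)}\|_1 .$$
For $b=(b_0,\dots,b_{k-1})$ let $\ell(b)=f(b_0)$ if all $b_j\in S$, and $\ell(b)=+\infty$ otherwise. Then (PHC) asks to minimize $\ell(Ex)$ subject to (2) and (4). **In Sections 2–4, $\ell$ may be any closed proper convex function.** We assume that a feasible arc exists, fix one such arc $\bar x$, and put $\gamma_0=\ell(E\bar x)$.

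Integration by parts gives
$$\int\big[\langle(-1)^kx^{*(k)},x\rangle-\langle x^*,x^{(k)}\rangle\big]dt=\langle\Gamma x^*,Ex\rangle,\tag{5}$$
where the block of $\Gamma x^*$ with index $k-1-j$ is $(-1)^j(x^{*(j)}(0),-x^{*(j)}(T))$. The dual problem is

(PHC\*)
$$\alpha^*=\sup J^*(x^*,v^*),\qquad J^*=-\ell^*(\Gamma x^*)+\int M_F(q,x^*,t)\,dt-\int W_{X(t)}(-v^*)\,dt,$$

where $x^*\in AC^{k-1}$, $v^*\in L^1$ and $q=(-1)^kx^{*(k)}-v^*$. For the data (1), (3) we have
$$\ell^*(a)=\min_{\mu^*}\,[f^*(a_0+\mu^*)+W_S(-\mu^*)]+\sum_{j\ge1}W_S(a_j).$$
So this is the dual problem of [1] after maximization in $\mu^*$. We have corrected the sign of $x^{*(k-1)}(T)$ in $f^*$ to agree with the transversality condition (c) of [1]. In [1] the function $v^*$ is absolutely continuous. Our equalities of values also hold with $v^*\in C^\infty$ when $X(t)$ is uniformly bounded or constant.

Let $x$ be an arc, and let $y,z$ be bounded measurable functions with $x^{(k)}\in F(y)$ and $z\in X$. By (5), for every $b$,
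$$J^*\le\ell(b)-\langle\Gamma x^*,b-Ex\rangle+\int\big[\langle q,y-x\rangle+\langle v^*,z-x\rangle\big]dt.\tag{6}$$
Take a feasible $\tilde x=x=y=z$ and $b=E\tilde x$. The case of equality in (6) shows that $J^*=\ell(E\tilde x)$ if and only if
$$(-1)^kx^{*(k)}-v^*\in F^*(x^*;(\tilde x,\tilde x^{(k)}),t),\qquad v^*\in K^*_{X(t)}(\tilde x),\qquad \Gamma x^*\in\partial\ell(E\tilde x).\tag{EL}$$
These are conditions (a)–(d) of [1].

**Definition 2.1** An arc $x$ is an *$\varepsilon$-arc* if $x^{(k)}\in F(y)$ and $z\in X$ for some measurable $y,z$ with $|y-x|\le\varepsilon$ and $|z-x|\le\varepsilon$. We put
$$\ell_\varepsilon(b)=\min_{|b'-b|\le\varepsilon}\ell(b'),\qquad \alpha(\varepsilon)=\inf\{\ell_\varepsilon(Ex):x\text{ is an }\varepsilon\text{-arc}\}.$$

The function $\alpha(\cdot)$ is nonincreasing, and (6) gives
$$\alpha^*\le\alpha(0+)\le\alpha(0)=\alpha.\tag{7}$$

The following hypotheses are used only where they are named.

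**(B)** There are $\varepsilon_0,R>0$ such that $\|x\|<R$ for every $\varepsilon_0$-arc with $\ell_{\varepsilon_0}(Ex)\le\gamma_0+1$.

**(K)** There are $e\in C^\infty([0,T],\mathbb R^n)$ and $\beta\in L^1$, $\beta\ge1$, such that for a.e. $t$
$$|v|\le\langle e(t),v\rangle+\beta(t)(1+|y|)\quad\text{whenever } v\in F(y,t).$$

**(Q1)** There are a $0$-arc $\hat x$, a number $\rho>0$ and $\hat\beta\in L^1$ such that, for a.e. $t$, every $\xi$ with $|\xi-\hat x(t)|\le\rho$ satisfies $\xi\in X(t)$ and $\operatorname{dist}(0,F(\xi,t))\le\hat\beta(t)$.

**(Q2)** $0\in\operatorname{int}\big(\operatorname{dom}\ell-\{Ex:x\text{ is a }0\text{-arc}\}\big)$.

The pair (Q1), (Q2) is the Slater condition **(Q)**. Condition (K) allows unbounded velocities in a pointed cone of directions.

Under (K) put $\mathcal N(x)=|Ex|+\int\beta|x|\,dt$. Integrating (K) and using (5) with $x^*=e$ gives
$$\|x\|\le C\Big(1+\mathcal N(x)+\int\beta|y-x|\,dt\Big)\quad\text{whenever }x^{(k)}\in F(y).\tag{8}$$

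Let $\mathcal D$ be the set of bounded measurable $y$ such that $y\in X$ and $F(y(t),t)$ has an integrable selection. It contains every $0$-arc and is stable under convex combinations with measurable coefficients.

Besides Lyapunov's convexity theorem and Kneser's minimax theorem, we use three standard facts.

*Interchange rule* [11, Theorem 14.60]. Let $G(t)$ be closed and measurable, and let $g$ be a Carathéodory function that is integrable along some selection of $G$ in $L^\infty\times L^1$. Then the supremum of $\int g\,dt$ over such selections equals $\int\sup_{G(t)}g\,dt$.

*Yosida-Hewitt decomposition* [12]. Every $\lambda\in(L^\infty)^*$ is the sum of an $L^1$ function and a functional $\lambda_s$ with $\|\lambda_s\|\le\|\lambda\|$. Moreover $\lambda_s(u)=\lambda_s(1_{A_j}u)$ for all $u$, where the $A_j$ are sets whose measures tend to $0$.

*Richter-Tchakaloff theorem* [13, Theorem 8.1]. Given a positive measure and $r$ integrable functions, some positive measure with at most $r$ atoms on the same space gives these functions the same integrals.

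## 3. Approximation results for the problem (PHC)

For higher order inclusions, the cone condition follows from boundedness.

**Lemma 3.1** *If $k\ge2$, then (B) implies (K).*

**Proof.** For an interval $I$, let $\mathcal U_I$ be the set of $u\in L^1$ that vanish off $I$ and satisfy $\bar x^{(k)}+u\in F(y)$ for some measurable $y$ with $|y-\bar x|\le\varepsilon_0/2$. This set is convex, contains $0$, and is stable under pasting along measurable sets.

Let $\Pi u$ be the $k$-fold primitive of $u$ with zero initial data. Since $k\ge2$, the kernels $(t-s)_+^{k-1}$ and $(T-s)^j$, $j<k$, are uniformly bounded and uniformly Lipschitz in $s$. Hence
$$\|\Pi u\|_\infty+|E\Pi u|\le C_1\Big(\Big|\int u\Big|+|I|\,\|u\|_1\Big).$$
If the right side is at most $\varepsilon_0/2$, then (B) applies to both $\bar x+\Pi u$ and $\bar x$, so $\|u\|_1<2R$.

Let $|I|\le\varepsilon_0/(8C_1R)$. Then $|\int u|\le\varepsilon_0/(4C_1)$ implies $\|u\|_1<2R$, because otherwise scaling $u$ down to $\|u\|_1=2R$ would give a contradiction.

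The set $\{(\int u,\|u\|_1):u\in\mathcal U_I\}$ is convex by Lyapunov's theorem. It contains the origin and misses $\{(a,s):|a|<\varepsilon_0/(4C_1),\ s>2R\}$. A separating hyperplane therefore cannot be vertical, and there is $e_I\in\mathbb R^n$ with
$$\int_I\big(|u|-\langle e_I,u\rangle\big)dt\le2R\qquad(u\in\mathcal U_I).$$
By the interchange rule, the pointwise supremum of the integrand is integrable on $I$.

A smooth partition of unity now gives a smooth $e$ and $\beta_0\in L^1$ such that $|u|-\langle e(t),u\rangle\le\beta_0(t)$ whenever $\bar x^{(k)}(t)+u\in F(y,t)$ and $|y-\bar x(t)|\le\varepsilon_0/2$. For an arbitrary $(y,v)\in\operatorname{gph}F$, apply this to its convex combination with $(\bar x,\bar x^{(k)})$ in which $(y,v)$ has weight $(1+2|y-\bar x|/\varepsilon_0)^{-1}$. This gives (K). □

Let $\mathcal V=L^1$. If $X(t)$ is uniformly bounded or constant, we may instead take $\mathcal V=C^\infty$. In the rest of this section $\alpha^*$ is the supremum over $v^*\in\mathcal V$. Let $\mathcal V_0$ be the set of $v^*\in\mathcal V$ for which $W_X(-v^*)$ is integrable, and put
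$$g_{v^*}(x)=-\int\big[\langle v^*,x\rangle+W_X(-v^*)\big]dt.$$

A function $x\in L^\infty$ satisfies (4) if and only if $g_{v^*}(x)\le0$ for all $v^*\in\mathcal V_0$. Indeed, $v^*=\operatorname{proj}_Xx-x$ gives $g_{v^*}(x)=\int|v^*|^2$. For bounded $X$ we approximate this $v^*$ in $L^1$ by smooth functions. For constant $X$ we use nonnegative smooth multiples of constant vectors.

**Lemma 3.2** *Let $\gamma>\alpha^*$, $\eta>0$, $w\in L^1$ with $w\ge1$, and let $V\subset\mathcal V_0$ be finite. There are an arc $x$, a measurable $y$ and a vector $b$ such that $x^{(k)}\in F(y)$, $\ell(b)<\gamma$, and*
$$\int w|y-x|\,dt<\eta,\qquad|b-Ex|<\eta,\qquad g_{v^*}(x)<\eta\quad(v^*\in V).\tag{9}$$

**Proof.** Suppose not. In $L^1(w\,dt)\times\mathbb R^{2nk}\times\mathbb R^V\times\mathbb R$ consider the convex set of points
$$\big(y-x,\ b-Ex,\ (g_{v^*}(x))_{v^*\in V},\ s\big),\qquad x^{(k)}\in F(y),\quad s\ge\ell(b).$$
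Separate it from the open convex set described by (9) and $s<\gamma$. The coefficients of the $g_{v^*}$ are nonnegative. The coefficient of $s$ is positive, because $(\bar x,\bar x,E\bar x)$ satisfies (9). We normalize it to $1$.

By sublinearity of $W_X$, we obtain $q\in L^1$, a vector $a$ and $v^*\in\mathcal V_0$ such that
$$\ell(b)-\langle a,b\rangle+\int\big[\langle q,y\rangle-W_X(-v^*)\big]dt+\Big\{\langle a,Ex\rangle-\int\langle q+v^*,x\rangle dt\Big\}\ge\gamma$$
for all such $x,y,b$. We may add any polynomial of degree less than $k$ to $x$ while keeping $y$ and $b$ fixed. So the expression in braces vanishes on these polynomials.

Let $x^*$ solve $(-1)^kx^{*(k)}=q+v^*$, with terminal data chosen so that $\Gamma x^*$ and $a$ have the same components at $T$. Applying (5) to polynomials gives $\Gamma x^*=a$. Hence the expression in braces equals $-\int\langle x^*,x^{(k)}\rangle dt$.

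Now take the infimum over $b$ and over the selections $(y,x^{(k)})\in L^\infty\times L^1$ of $\operatorname{gph}F$. The interchange rule gives $J^*(x^*,v^*)\ge\gamma$, a contradiction. □

The next lemma uses singular functionals in the manner of Rockafellar [5,14].

**Lemma 3.3** *Let $\varepsilon>0$ and $\Lambda(x,b)=\int\langle c,x\rangle dt+\langle a,b\rangle$ with $c\in L^\infty$. Suppose $\Lambda(x,Ex)\le m$ for all $\varepsilon$-arcs. Then there are integrable $q_1,q_2,h$, a vector measure $\mu$ on $[0,T]$, and a function $p$ with the following properties. The function $p$ is continuous if $k\ge2$ and has bounded variation if $k=1$. For every arc $x$,*
$$\Lambda(x,Ex)=\int\big[\langle q_1+q_2,x\rangle+\langle p,x^{(k)}\rangle\big]dt+\int\langle x,d\mu\rangle.\tag{10}$$
*For a.e. $t$,*
$$\langle q_1(t),y\rangle+\langle q_2(t),z\rangle+\langle p(t),v\rangle\le h(t)\qquad(v\in F(y,t),\ z\in X(t)).\tag{11}$$
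*For every continuous $\xi$ such that $\|\xi-y\|_\infty\le\varepsilon$ for some $y\in\mathcal D$,*
$$\int h\,dt+\int\langle\xi,d\mu\rangle\le m.\tag{12}$$

**Proof.** Let $\mathcal G$ be the set of $(u,v)\in L^\infty\times L^1$ with $u=(y,z)$, $v\in F(y)$ and $z\in X$. Give $u$ the norm $\max(\|y\|_\infty,\|z\|_\infty)$. The convex set
$$\{(u-(x,x),s):(u,x^{(k)})\in\mathcal G,\ s\le\Lambda(x,Ex)\}$$
misses $\{(\omega,s):\|\omega\|<\varepsilon,\ s>m\}$. Testing with $\bar x$ shows that a separating functional has a nonzero coefficient at $s$. So there is $\lambda\in(L^\infty)^*$ with
$$\lambda(u)+\{\Lambda(x,Ex)-\lambda(x,x)\}+\varepsilon\|\lambda\|\le m\qquad\text{whenever }(u,x^{(k)})\in\mathcal G.$$

As before, the expression in braces vanishes on polynomials of degree less than $k$. It has the form $\int\langle x,d\kappa\rangle+\langle a,Ex\rangle$ for a measure $\kappa$. By Taylor's formula it equals $\int\langle p,x^{(k)}\rangle dt$, where
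$$p(s)=\int_{(s,T]}\frac{(t-s)^{k-1}}{(k-1)!}\,d\kappa(t)+\text{a polynomial in }s.$$
This $p$ has the stated regularity.

Decompose $\lambda=(q_1,q_2)+\lambda_s$, and let $\mu$ represent the functional $\xi\mapsto\lambda_s(\xi,\xi)$ on continuous functions. This gives (10).

Given $(u,v),(u',v')\in\mathcal G$, use $(u',v')$ on $A_j$ and $(u,v)$ elsewhere, and let $j\to\infty$. We get
$$\int\big[\langle (q_1,q_2),u\rangle+\langle p,v\rangle\big]dt+\lambda_s(u')+\varepsilon\|\lambda_s\|\le m.$$
Let $h(t)$ be the supremum of the left side of (11). By the interchange rule, $h$ is integrable and $\int h\,dt+\lambda_s(u')+\varepsilon\|\lambda_s\|\le m$. Taking $u'=(y,y)$ with $y\in\mathcal D$ gives (12). □

**Definition 3.4** A pair $(x,b)\in L^\infty\times\mathbb R^{2nk}$ is a *limit pair* if $x\in X$ and, for every $w\in L^1$ with $w\ge1$, there are a bounded sequence $x_j$ in $AC^{k-1}$ and measurable $y_j$ such that
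$$x_j^{(k)}\in F(y_j),\qquad x_j\to x\text{ in }L^1,\qquad Ex_j\to b,\qquad\int w|y_j-x_j|\,dt\to0.\tag{13}$$
It is *approximable* if, for every $\varepsilon>0$, it lies in the closure of $\{(\xi,E\xi):\xi\text{ is an }\varepsilon\text{-arc}\}$ in $L^1\times\mathbb R^{2nk}$.

We may assume in (13) that $x_j\to x$ and $y_j\to x$ a.e. The function $\operatorname{dist}(0,F(\cdot,t))$ is lower semicontinuous, so Fatou's lemma shows that $x\in\mathcal D$. By the Hahn-Banach theorem, $(x,b)$ is approximable if $\Lambda(x,b)\le m$ for all $\varepsilon,\Lambda,m$ as in Lemma 3.3.

**Lemma 3.5** *Suppose $k\ge2$, or $k=1$ and (K) holds with $e=0$. Then every limit pair is approximable.*

**Proof.** Apply Lemma 3.3 and take $w\ge1+|q_1|$ in (13). In the second case take also $w\ge\beta$.

The $x_j$ are equicontinuous. For $k\ge2$ their first derivatives are uniformly bounded. For $k=1$ we have $|x_j'|\le\beta(1+|x_j|)+\beta|y_j-x_j|$, and the last term tends to $0$ in $L^1$. Hence $x$ is continuous and $x_j\to x$ uniformly.

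By (10), and by (11) with $z=x(t)$,
$$\Lambda(x_j,Ex_j)\le\int\big[h+|q_1||x_j-y_j|+|q_2||x_j-x|\big]dt+\int\langle x_j,d\mu\rangle.$$
Let $j\to\infty$ and apply (12) to $\xi=x\in\mathcal D$. This gives $\Lambda(x,b)\le m$. □

**Proposition 3.6** *Assume (B) and (K), and suppose that every limit pair with $\ell(b)<\infty$ is approximable. Then $\alpha^*=\alpha(0+)$.*

**Proof.** Otherwise, by (7), there are $0<\varepsilon\le\varepsilon_0$ and $\gamma$ with $\alpha^*<\gamma<\alpha(\varepsilon)\le\gamma_0$. Fix $r>R(1+\|\beta\|_1)$.

Consider the triples $\iota=(w,V,\eta)$ with $w\ge\beta$ and $\eta\le1$, directed by increasing $w$, increasing $V$ and decreasing $\eta$. For each of them Lemma 3.2 gives $(x_\iota,y_\iota,b_\iota)$. If $\mathcal N(x_\iota)>r$, replace $(x_\iota,y_\iota,b_\iota)$ by a convex combination with $(\bar x,\bar x,E\bar x)$ for which $\mathcal N=r$. The inclusion and (9) persist, and $\ell(b_\iota)\le\gamma_0$.

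By (8) the net $x_\iota$ is bounded in $AC^{k-1}$. Therefore $(x_\iota,Ex_\iota)$ has a cluster point $(x,b)$ in $L^1\times\mathbb R^{2nk}$.

Given $w$ and $v^*\in\mathcal V_0$, choose indices $\iota_j\ge(\max(w,\beta),\{v^*\},1/j)$ for which $(x_{\iota_j},Ex_{\iota_j})$ is within $1/j$ of $(x,b)$. This sequence satisfies (13), and bounded convergence gives $g_{v^*}(x)\le0$. So $(x,b)$ is a limit pair, and $\ell(b)\le\gamma_0$. If infinitely many terms of the sequence were left unchanged, then $\ell(b)\le\gamma$. Otherwise $|b|+\int\beta|x|\,dt=r$.

Choose $\varepsilon$-arcs $\xi_i$ with $(\xi_i,E\xi_i)\to(x,b)$. For large $i$ we have $\ell_\varepsilon(E\xi_i)\le\ell(b)$. In the first case this contradicts $\gamma<\alpha(\varepsilon)$. In the second case (B) gives $\|\xi_i\|<R$. Then $|b|\le R$ and $|x|\le R$, which contradicts the choice of $r$. □

## 4. Duality for $k$-th order DFIs

### 4.1 Inclusions of order at least two

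**Theorem 4.1** *Let $k\ge2$.*

*(i) If (B) holds, then*
$$\alpha^*=\lim_{\varepsilon\downarrow0}\alpha(\varepsilon).$$
*Thus (PHC) and (PHC\*) have equal values if and only if $\alpha(\varepsilon)\to\alpha$.*

*(ii) Suppose (Q) holds and the feasible arcs with cost at most $\gamma_0+1$ form a bounded subset of $AC^{k-1}$. Then (B) holds, $\alpha(\varepsilon)\ge\alpha-C\varepsilon$ for small $\varepsilon$, and $\alpha^*=\alpha$.*

*(iii) Whenever the values are equal and $\tilde x$ solves (PHC), a pair $(x^*,v^*)$ solves (PHC\*) if and only if it satisfies (EL).*

*If $X(t)$ is uniformly bounded or constant, $v^*$ may be restricted to $C^\infty$. All these statements also hold for $k=1$ when (K) holds with $e=0$.*

**Proof.** Part (i) follows from Lemmas 3.1 and 3.5 and Proposition 3.6. Part (iii) follows from the case of equality in (6). For (ii) it suffices to prove (B) and the estimate on $\alpha(\varepsilon)$. The following argument is valid for every $k\ge1$. It uses a Lipschitz selection, as do [6] and [7, Theorem 3.1].

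By (Q1), choose integrable $v_i^\pm\in F(\hat x\pm\rho\mathbf e_i)$, where the $\mathbf e_i$ are the coordinate vectors. Put
$$\phi(\omega,t)=\hat x^{(k)}(t)+\rho^{-1}\sum_{i}|\omega_i|\big(v_i^{\operatorname{sign}\omega_i}(t)-\hat x^{(k)}(t)\big).\tag{14}$$
This function is Lipschitz in $\omega$ with an integrable constant. It lies in $F(\hat x(t)+\omega,t)$ when $\sum|\omega_i|\le\rho$.

For measurable $\omega$ with $|\omega|\le\delta$, solve $\xi^{(k)}=\phi(\xi-\hat x+\omega,t)$ with the initial data of $\hat x$. Gronwall's inequality gives $\|\xi-\hat x\|\le C\delta$. Fix $\delta$ so small that, for all such $\omega$, we have $\xi^{(k)}\in F(\xi+\omega)$ and $X(t)$ contains the closed $\delta$-ball about $\xi(t)$.

Let $x$ be an $\varepsilon$-arc with associated $y,z$. Let $|b-Ex|\le\varepsilon$ and $\ell(b)=\ell_\varepsilon(Ex)<\infty$. Take $\omega=-(\delta/\varepsilon)(y-x)$ and $\theta=\varepsilon/(\varepsilon+\delta)$. Then
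$$x_1:=(1-\theta)x+\theta\xi=(1-\theta)y+\theta(\xi+\omega)=(1-\theta)z+\theta\big(\xi-(\delta/\varepsilon)(z-x)\big).$$
So $x_1$ is a $0$-arc. The vector $b_1=(1-\theta)b+\theta E\bar x$ satisfies $|b_1-Ex_1|\le C\varepsilon$.

Apply (Q2) to the vertices of a small simplex about $0$. It follows that every vector in some fixed ball about $0$ equals $b'-E\xi'$, where $\xi'$ is a $0$-arc, $\|\xi'\|\le C$ and $\ell(b')\le C$. A second convex combination, with weight $O(\varepsilon)$, therefore cancels $b_1-Ex_1$. We obtain a feasible arc $x_2=(1-\vartheta)x+\vartheta\zeta$ with
$$\vartheta\le C\varepsilon,\qquad\|\zeta\|\le C,\qquad\ell(Ex_2)\le(1-\vartheta)\ell_\varepsilon(Ex)+C\vartheta,$$
where $C$ does not depend on $x$ or $\varepsilon$.

Since the level set at $\gamma_0+1$ is bounded, convex combinations with $\bar x$ show that every level set of feasible arcs is bounded. In particular $\alpha$ is finite. For small $\varepsilon$, the last display now gives both (B) and $\alpha(\varepsilon)\ge\alpha-C'\varepsilon$. □

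### 4.2 First order inclusions

Let $k=1$ and assume (K). Limit pairs may now have jumps. We describe the states and the directions of jump available on each side of an instant $t$.

- $D^-(t)$ is the set of $\xi$ such that, for every $\varepsilon>0$, some $y\in\mathcal D$ satisfies $|y-\xi|\le\varepsilon$ on a left neighbourhood of $t$.
- $P^-(t)$ is the convex cone of vectors $\pi$ such that $\langle\pi,v\rangle\le\psi(s)(1+|y|)$ on $\operatorname{gph}F(\cdot,s)$, for some integrable $\psi$ and a.e. $s$ in a left neighbourhood of $t$.
- $K^-(t)=\{u:\langle\pi,u\rangle\le0\ \ \forall\pi\in P^-(t)\}$.

Define $D^+,P^+,K^+$ in the same way with right neighbourhoods. The sets $D^\pm(t)$ are closed and convex. Put $D(t)=D^-(t)\cap D^+(t)$ for $0<t<T$, and $D(0)=D^+(0)$, $D(T)=D^-(T)$.

Every $0$-arc satisfies $x(t)\in D(t)$ for all $t$. Hence the normalization
$$\operatorname{dom}\ell\subseteq D^+(0)\times D^-(T)\tag{15}$$
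can always be arranged without changing the feasible arcs or their costs. Without it, gaps occur even for autonomous problems (Theorem 5.1).

**Definition 4.2** The *crossing condition* holds at $t\in(0,T)$ if, whenever $\xi^\pm\in D^\pm(t)$ and $\xi^+-\xi^-\in K^-(t)+K^+(t)$, there is $\zeta$ with
$$\zeta\in D(t),\qquad\zeta-\xi^-\in K^-(t),\qquad\xi^+-\zeta\in K^+(t).\tag{16}$$
Let $\mathcal E$ be the set of instants at which it fails.

**Theorem 4.3** *Let $k=1$ and assume (K).*

*(i) The set $\mathcal E$ is at most countable.*

*(ii) If $\mathcal E=\varnothing$ and (B), (15) hold, then $\alpha^*=\alpha(0+)$. If (Q) also holds, then $\alpha^*=\alpha$ and the conclusion of Theorem 4.1(iii) holds.*

*(iii) Let $F$ and $X$ satisfy (Q1). Then $\mathcal E=\varnothing$ if and only if the primal and dual values agree on every subinterval of $[0,T]$, for every $\ell$ that satisfies (B), (Q2) and (15) on that subinterval.*

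**Proof.** We begin with two observations. By (K), the ball of radius $1/2$ about $-e(t)$ lies in $P^\pm(t)$. Hence
$$|u|\le2\langle e(t),u\rangle\quad(u\in K^\pm(t)),\qquad K^-(t)+K^+(t)=\big(P^-(t)\cap P^+(t)\big)^\circ,\tag{17}$$
where $^\circ$ denotes the polar cone.

Next, suppose that $p$ has one-sided limits and $\langle p(s),v\rangle\le\psi(s)(1+|y|)$ on $\operatorname{gph}F(\cdot,s)$, with $\psi\in L^1$. By (K), $p(t\pm)-\eta e(t)\in P^\pm(t)$ for every $\eta>0$. Therefore
$$\langle p(t\pm),u\rangle\le0\qquad(u\in K^\pm(t)).\tag{18}$$

*Proof of (i).* We use the argument behind W. H. Young's theorem on the symmetry of one-sided cluster sets. For an open rational ball $Q$, let $O_Q$ be the set of instants near which some $y\in\mathcal D$ takes its values in $Q$. For a rational vector $\pi$, let $O_\pi$ be the set of $t$ with $\pi\in P^-(t)\cap P^+(t)$. These are countably many open subsets of $(0,T)$.

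Suppose $t$ is not an endpoint of a component of any of them. Any of these sets that contains a punctured one-sided neighbourhood of $t$ then contains $t$. It follows that $D^-(t)=D^+(t)$, and that $P^-(t)$ and $P^+(t)$ have the same rational points. These cones have nonempty interior, so $K^-(t)=K^+(t)$. Now (16) holds with $\zeta=\xi^-$.

*Proof of (ii).* By Proposition 3.6 and the proof of Theorem 4.1(ii), it suffices to show that every limit pair $(x,b)$ with $b=(b^0,b^T)\in\operatorname{dom}\ell$ is approximable. The function $x$ has bounded variation and belongs to $\mathcal D$, so $x(t\pm)\in D^\pm(t)$. Take the objects of Lemma 3.3, with $p$ right-continuous, and put $q=q_1+q_2$. By (11) with $z=\bar x(t)$, the function $p$ satisfies (18).

*Step 1: the jumps.* Let $\pi\in P^-(t)\cap P^+(t)$, with associated function $\psi\ge0$, and take $w\ge\psi$ in (13). For $t_1<t<t_2$ near $t$,
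$$\langle\pi,x_j(t_2)-x_j(t_1)\rangle\le\int_{t_1}^{t_2}\psi(1+|y_j|)\,ds.\tag{19}$$
Let $j\to\infty$ at points $t_1,t_2$ of convergence, and then let $t_1,t_2\to t$. By (17), $x(t+)-x(t-)\in K^-(t)+K^+(t)$. The one-sided version of this argument gives
$$x(0+)-b^0\in K^+(0),\qquad b^T-x(T-)\in K^-(T).$$

Put $\zeta(0)=b^0$ and $\zeta(T)=b^T$. At interior points of continuity put $\zeta(t)=x(t\pm)$. At a jump choose $\zeta(t)$ by (16), with $\xi^\pm=x(t\pm)$. The function $\zeta$ is Borel, and it is bounded by (17). By construction and (15), $\zeta(t)\in D(t)$ for all $t$.

*Step 2: the nonatomic part.* Let $\tilde dx$ be the nonatomic part of the measure $dx$ on $(0,T)$. We claim that
$$\int\langle q,x\rangle dt+\int\langle p,\tilde dx\rangle\le\int h\,dt.\tag{20}$$
Take $w\ge1+|q_1|$ in (13), and let $M=\sup_j\|x_j'\|_1$. Given $\eta>0$, choose a finite set $Z\ni0,T$ outside which every jump of $p$ is smaller than $\eta$ and the atoms of $dx$ have total mass below $\eta$.

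Let $\chi$ be continuous, with $0\le\chi\le1$ and $\chi=0$ near $Z$. Mollification shows that $\chi p$ is uniformly within $\eta$ of a function in $C_c(0,T)$. Against such functions $x_j'\,dt$ converges to $dx$. Apply (11) to $(y_j,x,x_j')$, multiply by $\chi$, integrate, and let $j\to\infty$:
$$\int\chi\langle q,x\rangle dt+\int\chi\langle p,dx\rangle\le\int\chi h\,dt+2\eta M.$$
Let $\chi$ increase to $1$ off $Z$, and then let $\eta\to0$. This proves (20).

*Step 3: integration by parts.* Write $a=(a^0,a^T)$. Identity (10) means that
$$dp=(q-c)\,dt+\mu\ \text{ on }(0,T),\qquad a^0=\mu\{0\}-p(0+),\qquad a^T=\mu\{T\}+p(T-).$$
By (16) and (18), at each interior instant
$$\langle p(t+),x(t+)\rangle-\langle p(t-),x(t-)\rangle\le\langle p(t+)-p(t-),\zeta(t)\rangle.$$
Using (18) also at the endpoints, the product rule for functions of bounded variation gives
$$\langle p(T-),b^T\rangle-\langle p(0+),b^0\rangle\le\int\langle p,\tilde dx\rangle+\int_{(0,T)}\langle\zeta,dp\rangle.$$
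Together with (20), this yields
$$\Lambda(x,b)\le\int h\,dt+\int_{[0,T]}\langle\zeta,d\mu\rangle.\tag{21}$$

*Step 4: approximation of $\zeta$.* By Lusin's theorem, $\zeta$ is continuous on a compact set $A$ whose complement has $|\mu|$-measure below $\eta$. Each $t\in A$ has a neighbourhood $O_t$ and a function $y_t\in\mathcal D$ such that $|y_t-\zeta(t)|\le\varepsilon$ on $O_t$ and $|\zeta-\zeta(t)|<\eta$ on $A\cap O_t$.

Take a finite continuous partition of unity $\chi_0,\chi_1,\dots$ subordinate to $[0,T]\setminus A,O_{t_1},\dots$, and put
$$\xi=\chi_0\bar x+\sum_{i\ge1}\chi_i\zeta(t_i).$$
This function is within $\varepsilon$ of $\chi_0\bar x+\sum\chi_iy_{t_i}\in\mathcal D$, so it satisfies (12). It is bounded independently of $\eta$ and is within $\eta$ of $\zeta$ on $A$. Letting $\eta\to0$ shows that the right side of (21) is at most $m$. This proves (ii).

*Proof of (iii).* Sufficiency follows from (ii), applied to the subinterval. For necessity, suppose that the crossing condition fails at $t$ for the pair $(\xi^-,\xi^+)$.

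By (17), the pairs for which (16) can be solved form a closed set. So the condition still fails after we replace $\xi^\pm$ by $(1-\theta)\xi^\pm+\theta\hat x(t)$ with small $\theta>0$.

After this replacement, every constant close to $\xi^\pm$ agrees with an element of $\mathcal D$ on the corresponding side of $t$. Indeed, near $t$ it can be written as $(1-\theta)y+\theta(\hat x+\omega)$, where $y\in\mathcal D$ is close to the original point and $|\omega|\le\rho$. Interpolating as in (14) gives Lipschitz selections of $F$ near $\xi^\pm$. Solving the resulting equations, we get solutions $x^-$ and $x^+$ of (2), (4) on a left and a right neighbourhood of $t$, with $x^\pm(t)=\xi^\pm$.

On $[t-\delta,t+\delta]$ take
$$S=D^+(t-\delta)\times D^-(t+\delta),\qquad f(b^-,b^+)=|b^--x^-(t-\delta)|+|b^+-x^+(t+\delta)|.$$
Then (15) holds. Condition (Q2) holds because the endpoint pair of $\hat x$ is interior to $S$. Let $\delta$ be so small that $|e(s)-e(t)|\le1/2$ and $\int\beta\le1/4$ on this interval. For every $1$-arc on it, (K) gives
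$$\tfrac12\|x'\|_1\le|e(t)|\,|x(t+\delta)-x(t-\delta)|+\tfrac14\big(2+|x(t-\delta)|+\|x'\|_1\big).$$
So (B) holds, and arcs of bounded cost are bounded uniformly in $\delta$.

Repeat the derivation of (6) along the broken arc formed by $x^-$ and $x^+$. Its cost is $0$, so
$$J^*\le\langle x^*(t),\xi^+-\xi^-\rangle.$$
If $J^*$ is finite, then $M_F(q,x^*,\cdot)$ is integrable and (18) applies to the continuous function $x^*$. Hence $\alpha^*\le0$.

Suppose the values agree for all small $\delta$. Then there are feasible arcs $x_\delta$ with cost at most $\delta$. They are uniformly bounded, so $x_\delta(t)\to\zeta\in D(t)$ along a sequence $\delta\to0$. For $\pi\in P^-(t)$,
$$\langle\pi,x_\delta(t)-x_\delta(t-\delta)\rangle\le\int_{t-\delta}^t\psi(1+|x_\delta|)\,ds\to0.$$
Thus $\zeta-\xi^-\in K^-(t)$. In the same way $\xi^+-\zeta\in K^+(t)$. This is (16), a contradiction. □

When $\mathcal E\neq\varnothing$, a small enlargement of the dual problem restores equality.

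**Corollary 4.4** *Let $k=1$, and assume (K), (B), (Q) and (15). Then $\alpha$ is the supremum of*
$$J^*(x^*,v^*)-\sum_tW_{D(t)}\big(x^*(t+)-x^*(t-)\big)$$
*over $v^*\in L^1$ and piecewise absolutely continuous $x^*$ with finitely many jumps, all in $\mathcal E$.*

**Proof.** For such $x^*$, the right side of (5) acquires the term $\sum_t\langle x^*(t+)-x^*(t-),x(t)\rangle$. Feasible arcs satisfy $x(t)\in D(t)$, so the supremum is at most $\alpha$.

For the reverse inequality, add to the $g_{v^*}$ in Lemma 3.2 finitely many finite affine functions $\langle\nu,x(t)\rangle-W_{D(t)}(\nu)$ with $t\in\mathcal E$. They are nonpositive at $\bar x$. The proof of that lemma applies to the enlarged dual problem, the multipliers of the new functions producing the jumps of $x^*$.

In Proposition 3.6 include these functions in the index $\iota$. Take the cluster point jointly with the values $(x_\iota(t))_{t\in\mathcal E}$, which lie in a compact metrizable product. The sequences in (13) can then be chosen so that $x_j(t)\to\zeta_t\in D(t)$ for every $t\in\mathcal E$.

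The one-sided version of (19) shows that $\zeta_t$ satisfies (16) with $\xi^\pm=x(t\pm)$. This is all that Steps 1–4 need from the crossing condition. So the cluster point is approximable, and the supremum is at least $\alpha(0+)=\alpha$. □

### 4.3 State multipliers concentrated near finitely many instants

For a relatively open set $U\subseteq[0,T]$, let $\alpha_U^*$ be the value of (PHC\*) when $v^*\in L^1$ is required to vanish off $U$. Convergence rates for the discretization of constraints usually rely on smoothness in the index variable [15]. The next theorem needs no regularity of $X$. It combines the Richter-Tchakaloff theorem with a balanced partition of the kind used by Birman and Solomyak [16].

**Theorem 4.5** *Assume (B). Let $k\ge2$, or let $k=1$ and let (K) hold with $e=0$. There is $C$ such that, for every large $N$, one can find a set $\Theta$ of at most $N$ instants with*
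$$\alpha(CN^{-k})\le\alpha^*_U\le\alpha\qquad\text{for every open }U\supseteq\Theta.$$
*If (Q) also holds, then $\alpha-\alpha_U^*\le C'N^{-k}$. The exponent is optimal for every $k$.*

**Proof.** Put
$$\sigma(\xi,t)=\operatorname*{ess\,lim\,sup}_{s\to t}\operatorname{dist}(\xi,X(s)).$$
This function is convex and $1$-Lipschitz in $\xi$, jointly upper semicontinuous, and at most $|\xi-\bar x(t)|$. For continuous $x$,
$$\Delta(x):=\operatorname*{ess\,sup}_t\operatorname{dist}(x(t),X(t))=\max_t\sigma(x(t),t).$$

Let $\mathcal B_\varepsilon$ be the set of arcs with $\|x\|\le R$ such that $x^{(k)}\in F(y)$ for some $y$ with $|y-x|\le\varepsilon$. The set $\mathcal B_{\varepsilon_0}$ is bounded and equicontinuous. Take a finite $\varepsilon_0/4$-net of it in the uniform norm, and a maximizing instant for each element of the net. These instants form a finite set $\Theta_0$ with
$$\Delta(x)\le\max_{t\in\Theta_0}\sigma(x(t),t)+\varepsilon_0/2\qquad(x\in\mathcal B_{\varepsilon_0}).\tag{22}$$

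Let $m$ be an integer so large that $\varepsilon:=4RT^{k-1}m^{-k}\le\varepsilon_0$. Put
$$\mathcal C=\{x\in\mathcal B_\varepsilon:\ell_\varepsilon(Ex)<\alpha(\varepsilon)\}.$$
This set is convex and contains no $\varepsilon$-arc, so $\Delta>\varepsilon$ on $\mathcal C$. We claim that some set $\Theta_1$ of at most $2m(nk+3)$ instants satisfies
$$\max_{t\in\Theta_1}\sigma(x(t),t)\ge\varepsilon/2\qquad(x\in\mathcal C).\tag{23}$$

We may assume $\mathcal C\ne\varnothing$. Let $\mathcal Z$ be the set of $(t,\nu,s)$ with $|\nu|\le1$, $|s|\le3R$ and $\langle\nu,\xi\rangle-s\le\sigma(\xi,t)$ for all $\xi$. It is compact by upper semicontinuity of $\sigma$. Taking subgradients of $\sigma(\cdot,t)$ shows that $\Delta(x)=\max_{\mathcal Z}[\langle\nu,x(t)\rangle-s]$ on $\mathcal C$. By the minimax theorem, there is a probability measure $\pi$ on $\mathcal Z$ with
$$\int_{\mathcal Z}\big[\langle\nu,x(t)\rangle-s\big]d\pi\ge\varepsilon\qquad(x\in\mathcal C).\tag{24}$$

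Divide $[0,T]$ at the points $iT/m$ and at the $i/m$-quantiles of the time marginal of $\pi$. This uses at most $2m$ points. Each remaining open interval $I$ has length at most $T/m$ and mass at most $1/m$.

Over each $I$, replace $\pi$ by a positive measure with at most $nk+2$ atoms that preserves the integrals of $1$, $s$ and $t^j\nu$ for $j<k$. Leave $\pi$ unchanged over the dividing points.

On $I$, the arc $x$ differs from a Taylor polynomial of degree $k-1$ by at most $(T/m)^{k-1}\int_I|x^{(k)}|\,dt$. Hence the integral in (24) changes by at most
$$2m^{-1}(T/m)^{k-1}R=\varepsilon/2.$$
The new probability measure lies over at most $2m(nk+3)$ instants. This proves (23).

Let $U\supseteq\Theta:=\Theta_0\cup\Theta_1$ be open. Modify (PHC) by replacing $X(t)$ with $\mathbb R^n$ off $U$. The dual value of the modified problem is $\alpha_U^*$. Fix $0<\eta<\varepsilon/2$. Every $\eta$-arc of the modified problem satisfies $\sigma(x(t),t)\le\eta$ on $\Theta$.

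Suppose such an arc had $\ell_\eta(Ex)\le\gamma_0+1$ and $\|x\|\ge R$. A convex combination with $\bar x$ would then have norm exactly $R$. By (22) it would be an $\varepsilon_0$-arc of the original problem, contrary to (B). So the modified problem satisfies (B), with tolerance $\eta$ and the same $R$.

Consequently, an $\eta$-arc of the modified problem with $\ell_\eta(Ex)<\alpha(\varepsilon)$ would lie in $\mathcal C$, contrary to (23). Theorem 4.1(i), applied to the modified problem, gives $\alpha^*_U\ge\alpha(\varepsilon)$.

Choose $m$ maximal with $|\Theta_0|+2m(nk+3)\le N$. This proves the first assertion, and Theorem 4.1(ii) gives the second. Optimality is shown in Example 5.4. □

## 5. Duality for linear and polyhedral DFIs

### 5.1 Autonomous inclusions

Let $F$ be independent of $t$. Let $K$ be the cone of vectors $u$ such that $(0,u)$ is a recession direction of $\operatorname{gph}F$.

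**Theorem 5.1** *Suppose $F$ satisfies (Q1) with $X=\mathbb R^n$. Consider all problems (1)–(4) with this $F$ in which $X(t)$ is uniformly bounded, $S$ is compact and (Q) holds. Then $\alpha=\alpha^*$ for all these problems if and only if*
$$K=\{0\}\ \text{ in the case }k=1,\qquad K\text{ contains no line in the case }k\ge2.$$

**Proof.** Suppose the condition holds. Choose $e$ with $\langle e,u\rangle\ge2|u|$ on $K$, taking $e=0$ if $K=\{0\}$. Then (K) holds with a constant $\beta$. Otherwise there would be $v_j\in F(y_j)$ with $|v_j|-\langle e,v_j\rangle>j(1+|y_j|)$. A subsequence of $(y_j,v_j)/|v_j|$ would converge to $(0,u)$ with $u\in K$, $|u|=1$ and $\langle e,u\rangle\le1$, which is impossible.

Since $X$ and $S$ are bounded, (8) gives (B). So Theorem 4.1 applies.

Conversely, let $u\in K$ be a unit vector, with $-u\in K$ if $k\ge2$. Let $X$ be the closed ball about $0$ of radius $r>\|\hat x\|_\infty+\rho$, and let $f=\langle u,x(0)\rangle$. Obtain $b$ from $E\hat x$ by replacing $\hat x(0)$ with $\hat x(0)-3ru$. Let $S$ be a closed ball whose interior contains all blocks of $b$ and $E\hat x$. Then (Q) holds and $\alpha\ge-r$.

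If $J^*$ is finite, then $\langle x^*(t),u\rangle\le0$ for all $t$, with identical equality if $k\ge2$. Now (6), with $x=y=z=\hat x$, gives
$$J^*\le\ell(b)+3r(-1)^{k-1}\langle x^{*(k-1)}(0),u\rangle\le-2r.$$
Hence $\alpha^*<\alpha$. □

For the linear mapping $F(x)=Ax+BU$ with $BU$ closed and convex, $K$ is the recession cone of $BU$. So for the third order problem of [1] the control set need not be compact. The exact requirement in Theorem 5.1 is that $BU$ contain no line.

For the polyhedral mapping $F(x)=\{v:Ax-Gv\le d\}$ we have $K=\{u:Gu\ge0\}$. So for the fourth order problem of [1] the exact requirement is $\operatorname{rank}G=n$.

### 5.2 Polyhedral examples

**Example 5.2** (failure of the crossing condition). Let $k=n=1$, $T=2$, $f=-x(2)$ and $S=[0,1]\times[0,2]$. Put
$$F=[0,\infty),\ X=[0,1]\quad(t<1),\qquad F=\{0\},\ X=[0,2]\quad(t\ge1).$$
Conditions (B), (K), (Q) and (15) hold, with $e=1$ and $\hat x\equiv1/2$. The crossing condition fails at $t=1$ for $\xi^-=1$, $\xi^+=2$.

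The arc $\tilde x\equiv1$ is optimal, so $\alpha=-1$. Finiteness of $J^*$ forces $x^*(1)\le0$. The broken arc that jumps from $1$ to $2$ at $t=1$ gives $J^*\le-2+x^*(1)\le-2$, and $J^*(0,0)=-2$.

Thus both problems have solutions, their values differ, and no dual solution satisfies (EL). Both assertions of [1, Theorem 4.1] fail here.

**Example 5.3** (boundedness cannot be dropped). Let $k\ge2$, $n=1$, $F=\{0\}$, $X=[0,\infty)$, $S=\mathbb R^2$ and $f=x(0)$. Then (Q) holds and the value $\alpha=0$ is attained.

If $J^*$ is finite, then $v^*\ge0$. By (5), also $\int v^*x\,dt=x(0)$ for every polynomial $x$ of degree less than $k$. This gives $\int v^*dt=1$ and $\int tv^*dt=0$, which is impossible. Hence $\alpha^*=-\infty$.

**Example 5.4** (the rate is sharp). Let $k\ge1$, $n=2$, $T=2$, and
$$F(x)=[-1,1]\times\{x_1\},\quad X=\{x_1\ge0\},\quad S=([-1,1]\times\{0\})\times\mathbb R^2,\quad f=x_2(2).$$
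Conditions (B) and (Q) hold, with $\hat x_1\equiv1/2$, and (K) holds with $e=0$. The cost is
$$\frac1{(k-1)!}\int_0^2(2-t)^{k-1}x_1(t)\,dt,$$
so $\alpha=0$.

Let $\Theta$ be any set of at most $N$ instants. Divide $[0,1]$ into $2N$ intervals of length $h=1/(2N)$. At least $N$ of the open intervals $(t_i,t_i+h)$ miss $\Theta$.

Fix a nonzero $\varphi\in C_c^\infty(0,1)$ with $\varphi\ge0$ and $|\varphi^{(k)}|\le1$. Put $x_1(t)=-h^k\varphi((t-t_i)/h)$ on these intervals and $x_1=0$ elsewhere. Let $x_2$ be the $k$-fold primitive of $x_1$ with zero initial data.

This arc satisfies (2) and (3), and it satisfies (4) on a neighbourhood $U$ of $\Theta$. Weak duality for the problem with the state constraint imposed only on $U$ gives
$$\alpha_U^*\le-\frac{Nh^{k+1}}{(k-1)!}\int_0^1\varphi\,dt=-cN^{-k},$$
where $c>0$ is independent of $N$ and $\Theta$. Hence the exponent in Theorem 4.5 cannot be improved.
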